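\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sC}{\mathsf C}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\bu}{\mathsf b}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}

\title{Gaussian and Poisson parts of independent quantum models, with an exact criterion for quantum local asymptotic normality}
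\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the central limit problem for independent quantum statistical models with finitely many parameter values. A product of individually negligible factors with bounded total information is close, in Le Cam distance, to a quantum Gaussian shift model times a quantum Poisson model. The approximation is uniform in the number, dimensions, ranks and spectra of the factors. The product is asymptotically Gaussian if and only if it satisfies a Lindeberg condition, which we express through the noncommutative Lebesgue decomposition of Fujiwara and Yamagata. Their sufficient condition for differentiable i.i.d.\ models is thereby replaced by an exact criterion that requires neither differentiability nor identical factors.
\end{abstract}

\section{Introduction}

In \cite{FY17}, Fujiwara and Yamagata associated with density operators $\rho$ and $\sigma$ on a finite dimensional Hilbert space a \emph{quantum Lebesgue decomposition}
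\begin{equation}\label{eq:leb}
 \sigma=R\rho R+\sigma^\perp,\qquad R\ge0,\quad \sigma^\perp\ge0,\quad \Tr\rho\sigma^\perp=0 .
\end{equation}
Here $R$ is a square-root likelihood ratio, and both $R\sqrt\rho$ and $\sigma^\perp$ are unique. Their main application \cite[Theorem 10]{FY17}, which extends \cite{YFG}, concerns copies of one fixed model $\{\rho_\theta\}$. If the log-likelihood ratio $2\log R$ of $\rho_{\theta_0+h}$ to $\rho_{\theta_0}$ is differentiable at $h=0$, and if $\Tr\rho_{\theta_0+h}^\perp=o(\|h\|^2)$, then $\{\rho_\theta^{\otimes n}\}$ is quantum locally asymptotically normal (q-LAN) at $\theta_0$.

This approach led to a theory of contiguity \cite{FY20} and to a representation theorem for measurements \cite{FY23}. A different weak theory is due to Gu\c t\u a and Jen\v cov\'a \cite{GJ}, and finite-sample bounds for faithful i.i.d.\ models are given in \cite{Ning}. The strong form of q-LAN asks for channels that convert the model into a Gaussian one and back, with vanishing error in trace norm. It has been proved for i.i.d.\ models at faithful states with simple spectrum \cite{GK,KG}, for low-rank models \cite{LN}, and for pure states in infinite dimension \cite{BGN}. Quantum Markov chains are treated in \cite{GKG}. These are all sufficient conditions for Gaussian behaviour. On the non-Gaussian side, Tsang \cite{Tsang} obtained Poisson states as limits of rarely occurring quantum objects.

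For independent classical observations the picture is complete \cite{LeCam,JMS,OvZ}. A product of individually negligible experiments is close to its Poissonized version. When the total information is bounded, its limits are products of a Gaussian and a Poisson experiment, and a Lindeberg condition decides when they are Gaussian. We know of no quantum version of this theory, and our aim is to supply one. For products $\bigotimes_k\rho_{k\theta}$ of otherwise arbitrary negligible factors, with $\theta$ in a finite set, we prove the following.
\begin{itemize}
\item[(I)] If the total information is bounded, the product is close to a Gaussian shift model times a Poisson model, and every such pair occurs (Theorem~\ref{thm:structure}).
\item[(II)] With no bound on the information, the product is close to the model in which each factor is received a Poisson(1) number of times (Theorem~\ref{thm:poisson}).
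\item[(III)] If the total information is bounded, the product is asymptotically Gaussian if and only if, for all $\theta$ and all $\xi>0$,
\begin{equation}\label{eq:L}
 \sum_k\Tr\rho_{k\theta}^\perp\to0,\qquad
 \sum_k\Tr\Bigl(\sqrt{\rho_{k0}}\,\bigl((R_{k\theta}-I)^2-\xi^2I\bigr)\sqrt{\rho_{k0}}\Bigr)_+\to0
 \tag{L}
\end{equation}
(Theorem~\ref{thm:LF}). Here \eqref{eq:leb} is taken relative to $\rho_{k0}$, and $(\cdot)_+$ is the positive part.
\end{itemize}
Closeness always refers to channels in both directions and to the trace norm. For commuting states, \eqref{eq:L} is the classical Lindeberg condition. In general it matters that the positive part is taken after multiplication by $\sqrt{\rho_{k0}}$: a faithful model can be asymptotically Gaussian while its log-likelihood ratio has a Poisson limit law.

The classical proof splits the sample space according to the size of the likelihood ratio. This fails here for two reasons. The spectral projections of the operators $R_{k\theta}$ commute neither with $\rho_{k0}$ nor with each other. Moreover, a measurement that locates the large jumps can destroy the Gaussian information. We overcome the first difficulty by a nearly reversible rounding of the spectrum of $\rho_{k0}$, followed by a columnwise truncation. We overcome the second by moving the Gaussian information into external oscillators before looking for jumps.

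Several tools are borrowed. We use the quantum central limit theorem \cite{GVV} in a two-sided form, together with a commutant argument, as in \cite{FY23}. The transfer of collective variables to a bosonic system appears in \cite{GJK}, and ordered products of Gaussian kernels appear in \cite{YFG}. The necessity of \eqref{eq:L} relies on the distributions of Nussbaum and Szko\l a \cite{NS}.

Section~\ref{sec:arrays} fixes the setting and defines a normal form. Section~\ref{sec:split} reduces a general array to this form, and Section~\ref{sec:channels} constructs the channels. The main theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:conclusion} lists some open questions. Standard facts on distances and Poisson states are collected in the Appendix.

\section{Arrays and normal forms}\label{sec:arrays}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\langle A,B\rangle=\Tr A^*B$. The Bures distance is denoted by $\bu$ and the Le Cam distance by $\Delta$. For $A\ne0$ we put $[A]:=AA^*/\|A\|_2^2$.

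Let $\Theta=\{0,1,\dots,m\}$. An \emph{array} consists, for each $n$, of states $\rho_{k\theta}$ ($1\le k\le k_n$, $\theta\in\Theta$) on finite dimensional spaces $\cH_k$. We call $k$ a \emph{site}. All of these objects depend on $n$, which is usually suppressed, and limits are taken as $n\to\infty$.

\emph{An operator written without its site index means the direct sum over all sites.} Thus $\|a\|=\max_k\|a_k\|$, $\|a\|_2^2=\sum_k\|a_k\|_2^2$, and $\bu(\rho_0,\rho_\theta)^2=\sum_k\beta_{k\theta}^2$, where
\[
 \beta_{k\theta}:=\bu(\rho_{k0},\rho_{k\theta}).
\]
An array is \emph{regular} if $\max_{k,\theta}\beta_{k\theta}\to0$ and $\sum_k\beta_{k\theta}^2\le K$ for some constant $K$. Its product model is $\cS^{(n)}:=\{\bigotimes_k\rho_{k\theta}\}_{\theta\in\Theta}$.

Take the decomposition \eqref{eq:leb} of $\rho_{k\theta}$ relative to $\rho_{k0}$, with $R_{k0}=I$, and set
\[
 y_\theta:=R_\theta-I,\qquad B_\theta:=\sqrt{\rho_\theta^\perp},\qquad
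 A_\theta:=R_\theta\sqrt{\rho_0}+B_\theta,\qquad \zeta_\theta:=A_\theta-A_0=y_\theta A_0+B_\theta .
\]
Since $B_\theta$ is supported on $\ker\rho_0$, we have $A_\theta A_\theta^*=\rho_\theta$ and $A_0\rho_\theta A_0=(A_0R_\theta A_0)^2$. The fidelity at site $k$ is therefore $\Tr\rho_{k0}R_{k\theta}$, and
\begin{equation}\label{eq:beta}
 \beta_{k\theta}^2=\|\zeta_{k\theta}\|_2^2=\|y_{k\theta}A_{k0}\|_2^2+\|B_{k\theta}\|_2^2 .
\end{equation}
With $M_\theta:=A_0y_\theta^2A_0$, condition \eqref{eq:L} says that $\|B_\theta\|_2\to0$ and $\Tr(M_\theta-\xi^2\rho_0)_+\to0$.

We next describe the two kinds of limit. The \emph{Poisson state} with intensity $\sigma\ge0$ on $\cH$ is \cite{Tsang}
\[
 \Pi(\sigma):=e^{-\Tr\sigma}\bigoplus_{N\ge0}\frac{\sigma^{\otimes N}}{N!}\qquad\text{on }\bigoplus_{N\ge0}\cH^{\otimes N}.
\]
For the Gaussian states, fix finite sets $\sC$ and $\sQ$ of classical and quantum \emph{modes}. Let $\lambda_\alpha=1$ for $\alpha\in\sC$ and $\lambda_\alpha\in[0,1)$ for $\alpha\in\sQ$. Put $\cF=L^2(\R^\sQ)$ and $\cM=L^\infty(\R^\sC)\,\bar\otimes\,B(\cF)$. For $z\in\R^\sC\times\C^\sQ$, let $\gamma_z$ be the following product state on $\cM$. A classical mode has the law $N(2z_\alpha,1)$. A quantum mode, with annihilation operator $a_\alpha$, is in the thermal state $(1-\lambda_\alpha)\lambda_\alpha^{a_\alpha^*a_\alpha}$, displaced so that $a_\alpha$ has mean $z_\alpha(1+\lambda_\alpha)/\sqrt{1-\lambda_\alpha}$.

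A \emph{Gaussian shift model} is a family $\cG=\{\gamma_{z_\theta}\}_{\theta\in\Theta}$ with $z_0=0$. By Williamson's normal form, these are the usual models $\{N(h_\theta,J)\}$ with $\re J>0$, up to an affine change of canonical observables.

\begin{define}[mode system]\label{def:mode}
Let $\omega_k$ be states and $D_k=\sqrt{\omega_k}$. A \emph{mode system} for $\omega$ is a list of operators $u_\alpha=\bigoplus_ku_{k\alpha}$, $\alpha\in\sC\cup\sQ$, Hermitian for $\alpha\in\sC$, such that
\begin{itemize}
\item[\rm(i)] $\|u_\alpha\|\to0$ and $\sum_k|\Tr\omega_ku_{k\alpha}|\to0$,
\item[\rm(ii)] $\|Du_\alpha-\sqrt{\lambda_\alpha}\,u_\alpha D\|_2\to0$,
\item[\rm(iii)] $\langle u_\alpha D,u_{\alpha'}D\rangle\to\delta_{\alpha\alpha'}$.
\end{itemize}
The modes and the numbers $\lambda_\alpha$ do not depend on $n$. We write
\begin{equation}\label{eq:x}
 x(z):=\sum_{\alpha\in\sC}z_\alpha u_\alpha+\sum_{\alpha\in\sQ}(z_\alpha u_\alpha+\bar z_\alpha u_\alpha^*).
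\end{equation}
\end{define}

\begin{define}[normal form]\label{def:normal}
A \emph{normal form} consists of states $\omega_k$ with a mode system, fixed points $z_\theta$ with $z_0=0$, projections $p_k$ commuting with $\omega_k$, and operators $\sigma_{k\theta}=p_k\sigma_{k\theta}p_k\ge0$. We require that $\pi_k:=\Tr\omega_kp_k+\sum_\theta\Tr\sigma_{k\theta}$ satisfy $\max_k\pi_k\to0$ and $\sum_k\pi_k=O(1)$. With $p_k^\perp=I-p_k$, we put
\[
 \nu_{k\theta}:=e^{x_k(z_\theta)}\,\omega_kp_k^\perp\,e^{x_k(z_\theta)}+\sigma_{k\theta},\qquad
 \hat\nu_{k\theta}:=\nu_{k\theta}/\Tr\nu_{k\theta}.
\]
\end{define}

Taylor's formula gives $|\Tr\nu_{k\theta}-1|\le2|\Tr\omega_kx_k(z_\theta)|+O(\|x_k(z_\theta)D_k\|_2^2+\pi_k)$. Hence
\begin{equation}\label{eq:trace}
 \max_k|\Tr\nu_{k\theta}-1|\to0,\qquad \sum_k|\Tr\nu_{k\theta}-1|=O(1),\qquad \bu(\nu_\theta,\hat\nu_\theta)\to0 .
\end{equation}
Also $\bu(\omega_k,\hat\nu_{k\theta})^2=O(\|x_k(z_\theta)D_k\|_2^2+\pi_k)$ by \eqref{eq:normalize}, so $\hat\nu$ is a regular array.

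\section{Splitting the likelihood ratio}\label{sec:split}

The goal of this section is to bring every regular array close to a normal form.

\subsection{Rounding the spectrum}

Fix $\kappa\in[1/2,1)$. For $r>0$, define $f(r)>0$ by requiring that $f(r)^2r$ be the largest integer power of $\kappa$ not exceeding $r$. Let $f(0)=1$, and put
\[
 E_k:=f(\rho_{k0}),\quad t_k:=\Tr\rho_{k0}E_k^2,\quad D_k:=A_{k0}E_k/\sqrt{t_k},\quad \omega_k:=D_k^2,\quad \rho'_{k\theta}:=[A_{k\theta}E_k].
\]
Then $\kappa I\le E_k^2\le I$ and $\rho'_{k0}=\omega_k$. The products of the states $\rho_{k\theta}$ and of the states $\rho'_{k\theta}$ may be nearly orthogonal. Nevertheless they carry nearly the same information.

\begin{lemma}\label{lem:round}
There are channels $\Phi_k$ and $\Psi_k$, independent of $\theta$, such that
\[
 \bu(\Phi_k(\rho_{k\theta}),\rho'_{k\theta})\le7\sqrt{1-\kappa}\,\beta_{k\theta},\qquad
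 \bu(\Psi_k(\rho'_{k\theta}),\rho_{k\theta})\le8\sqrt{1-\kappa}\,\beta_{k\theta}.
\]
\end{lemma}

\begin{proof}
In this proof we work at a single site and omit $k$. Define
\[
 \Phi(\tau):=E\tau E+\Tr\bigl((I-E^2)\tau\bigr)\,\omega,\qquad
 \Psi(\tau):=\kappa E^{-1}\tau E^{-1}+\Tr\bigl((I-\kappa E^{-2})\tau\bigr)\,\rho_0 .
\]
We have $\Phi(\rho_\theta)=s[EA_\theta]+(1-s)[EA_0]$ with $s=\|EA_\theta\|_2^2\ge\kappa\ge1/2$. Convexity of $\bu^2$, \eqref{eq:normalize} and \eqref{eq:beta} give
\[
 \bu(\Phi(\rho_\theta),[EA_\theta])\le\sqrt{1-\kappa}\;\bu([EA_0],[EA_\theta])\le2\sqrt2\sqrt{1-\kappa}\,\beta_\theta .
\]
Since $E$ commutes with $A_0$, we have $\|EA_\theta-A_\theta E\|_2=\|E\zeta_\theta-\zeta_\theta E\|_2\le2(1-\kappa)\beta_\theta$. Hence $\bu([EA_\theta],\rho'_\theta)\le4\sqrt2(1-\kappa)\beta_\theta\le4\sqrt{1-\kappa}\,\beta_\theta$, and the first bound follows.

As $E^{-1}\omega E^{-1}$ is a multiple of $\rho_0$, we have $\Psi\Phi(\rho_\theta)=\kappa\rho_\theta+(1-\kappa)\rho_0$. By convexity this state is within $\sqrt{1-\kappa}\,\beta_\theta$ of $\rho_\theta$. The second bound now follows from the first and from the contractivity of $\bu$ under $\Psi$.
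\end{proof}

\subsection{Triangular operators}

At each site the rounded state has the form $\omega_k=\sum_{b\ge0}d_b^2P_b$, where $d_b^2=\kappa^b/t_k$ and finitely many of the spectral projections $P_b$ are nonzero. Let $P_\infty$ be the projection onto the kernel, and let $Q_b:=P_\infty+\sum_{a\ge b}P_a$. Sums over $a$ and $b$ run over finite indices. Call $v$ \emph{triangular} if $v=\sum_bQ_bvP_b$. Comparing blocks shows that
\begin{equation}\label{eq:tri}
 \|v^*D\|_2=\|Dv\|_2\le\|vD\|_2\qquad\text{for triangular }v .
\end{equation}
A bound on each column $vP_b$ does not give a dimension-free bound on $\|v\|$. The next lemma obtains such a bound after a small correction. It plays the role of a stopping time, in the spirit of \cite{Cuculescu}.

\begin{lemma}\label{lem:column}
Let $v$ be triangular, with $\|vP_b\|\le\eta$ for all $b$. Then there is a triangular $w$ with
\[
 \|w\|^2\le\eta,\qquad \|(v-w)D\|_2^2\le\frac{\eta}{1-\kappa}\,\|vD\|_2^2 .
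\]
\end{lemma}

\begin{proof}
It suffices to treat one site. Put $c_b:=vP_b$ and $T_b:=I+\eta^{-1}\sum_{a\le b}c_ac_a^*$. Let $N_b$ be the inverse of $Q_bT_bQ_b$ on the range of $Q_b$, extended by zero. Set $T_{-1}=Q_{-1}=N_{-1}=I$. The operator $w:=\sum_bN_bc_b$ is triangular.

For a vector $\phi$, the number $\langle\phi,N_{b-1}\phi\rangle$ is the maximum of $2\re\langle\chi,\phi\rangle-\langle\chi,T_{b-1}\chi\rangle$ over $\chi$ in the range of $Q_{b-1}$. Choosing $\chi=N_b\phi$ and using $N_bT_bN_b=N_b$, we obtain
\[
 N_{b-1}\ge2N_b-N_bT_{b-1}N_b=N_b+N_b(T_b-T_{b-1})N_b .
\]
Therefore $ww^*=\sum_bN_bc_bc_b^*N_b\le\eta\sum_b(N_{b-1}-N_b)\le\eta I$.

Next, $(v-w)P_b=(Q_b-N_b)c_b$. Since $(1-1/r)^2\le r-1$ for $r\ge1$,
\[
 \|(v-w)P_b\|_2^2\le\eta^2\Tr(Q_b-N_b)^2\le\eta^2\Tr(T_b-I)=\eta\sum_{a\le b}\|c_a\|_2^2 .
\]
Multiply by $d_b^2$, sum over $b$, and use $\sum_{b\ge a}d_b^2=d_a^2/(1-\kappa)$.
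\end{proof}

\subsection{Reduction to a normal form}

\begin{lemma}\label{lem:split}
Let a regular array, $\kappa\in[1/2,1)$ and $\e>0$ be given. Along a subsequence there is a normal form with $\limsup\bu(\rho'_\theta,\hat\nu_\theta)\le8\e$ for all $\theta$. If \eqref{eq:L} holds, it can be chosen with $p=0$ and $\sigma_\theta=0$.
\end{lemma}

\begin{proof}
We use the following selection principle twice. Suppose that $a_n(j)\ge0$ and that $\sum_ja_n(j)$ is bounded. Then, along a subsequence, there are a fixed $J$ and integers $J_n\to\infty$, growing as slowly as we wish, such that
\begin{equation}\label{eq:select}
 \limsup_n\sum_{J<j\le J_n}a_n(j)\le\e^2 .
\end{equation}
Indeed, we may assume that $a_n(j)$ converges for each $j$. The limits are summable, and we choose $J$ so that their tail is less than $\e^2$.

We have $\rho'_{k\theta}=[A'_{k\theta}]$, where $A'_\theta:=D+y_\theta D+B'_\theta$ and $B'_{k\theta}:=B_{k\theta}/\sqrt{t_k}$. By \eqref{eq:beta},
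\begin{equation}\label{eq:betaprime}
 \|y_{k\theta}D_k\|_2^2+\|B'_{k\theta}\|_2^2\le2\beta_{k\theta}^2 .
\end{equation}
In particular $\|A'_{k\theta}\|_2\to1$ uniformly in $k$.

\emph{Step 1: truncation of columns.} At each site define
\[
 v_\theta:=\sum_b(\tfrac12P_b+Q_{b+1})\,y_\theta P_b,\qquad H_\theta:=\sum_b(P_bv_\theta^*v_\theta P_b)^{1/2}.
\]
Then $v_\theta$ is triangular and $y_\theta D=(v_\theta+v_\theta^*)D$. Every spectral projection $q$ of $H_\theta$ commutes with all $P_b$, so that
\begin{equation}\label{eq:columns}
 \Tr\omega H_\theta^2q=\|v_\theta qD\|_2^2\le\|y_\theta Dq\|_2^2 .
\end{equation}
Apply \eqref{eq:select} to the left-hand side, summed over $\theta$, with $q$ the spectral projection for $(1/(j+1),1/j]$. We obtain a fixed $\eta>0$ and $\eta_n\to0$ with the following property. Write $v_\theta=v_\theta^{\rm s}+v_\theta^{\rm m}+v_\theta^{\rm l}$, multiplying $v_\theta$ on the right by the spectral projections of $H_\theta$ for $(0,\eta_n]$, $(\eta_n,\eta]$ and $(\eta,\infty)$. Then the three parts are triangular and $\limsup\|v^{\rm m}_\theta D\|_2\le\e$.

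Since $\|v^{\rm s}_\theta P_b\|\le\eta_n$, Lemma~\ref{lem:column} gives a triangular $w_\theta$ with $\|w_\theta\|\le\sqrt{\eta_n}$ and $\|(v^{\rm s}_\theta-w_\theta)D\|_2\to0$.

\emph{Step 2: the large part.} Let $q_\theta$ be the spectral projection of $H_\theta$ for $(\eta,\infty)$. At each site, let $p$ project onto the span of $\ker\omega$ and the ranges of all $q_\theta P_b$ and $P_av_\theta q_\theta P_b$ with $a\ge b$. Each of these ranges lies in an eigenspace of $\omega$, so $p$ commutes with $\omega$. Moreover $v_\theta^{\rm l}=pv_\theta^{\rm l}p$ and $B'_\theta=pB'_\theta p$. Counting dimensions and using \eqref{eq:columns} and \eqref{eq:betaprime} at site $k$, we find
\begin{equation}\label{eq:weight}
\begin{split}
 \Tr\omega_kp_k&\le\sum_{\theta,b}\rank(q_{k\theta}P_b)\Bigl(d_b^2+\sum_{a\ge b}d_a^2\Bigr)\\
 &\le\frac2{1-\kappa}\sum_\theta\Tr\omega_kq_{k\theta}\le\frac{4}{(1-\kappa)\eta^2}\sum_\theta\beta_{k\theta}^2 .
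\end{split}
\end{equation}
Put
\[
 C_\theta:=Dp+(v_\theta^{\rm l}+v_\theta^{{\rm l}*})D+B'_\theta=pC_\theta p,\qquad \sigma_\theta:=C_\theta C_\theta^* .
\]
By \eqref{eq:tri}, \eqref{eq:betaprime} and \eqref{eq:weight}, $\pi_k=O(\sum_\theta\beta_{k\theta}^2)$. So the conditions on $\pi_k$ in Definition~\ref{def:normal} hold.

\emph{Step 3: the small part.} Let $w_{\theta j}:=\sum_bP_{b+j}w_\theta P_b$ for $j\ge0$. Then $\|w_{\theta j}\|\le\|w_\theta\|$ and $Dw_{\theta j}=\kappa^{j/2}w_{\theta j}D$, and the operators $w_{\theta j}D$ with different $j$ are orthogonal. Apply \eqref{eq:select} to $\sum_\theta\|w_{\theta j}D\|_2^2$, with $J_n\sqrt{\eta_n}\to0$. The tail $w_{\theta\dagger}:=w_\theta-\sum_{j\le J_n}w_{\theta j}$ satisfies
\[
 \|w_{\theta\dagger}\|\le(J_n+2)\sqrt{\eta_n}\to0,\qquad \|Dw_{\theta\dagger}\|_2\le\kappa^{J_n/2}\|w_{\theta\dagger}D\|_2\to0 .
\]
Let $x_\theta$ be the sum of $w_{\theta j}+w_{\theta j}^*$ over $j\in\{0,\dots,J,\dagger\}$. Let $\mu_\theta$ be the operator equal to the scalar $\Tr\omega_kx_{k\theta}$ at site $k$. Then $\|\mu_\theta\|\le\|x_\theta\|\to0$.

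Consider the following $J+2$ lists, each indexed by $\theta$:
\[
 w_{\theta0}+w_{\theta0}^*-\mu_\theta;\qquad w_{\theta j}\quad(1\le j\le J);\qquad w_{\theta\dagger}.
\]
Their members satisfy (i) and (ii) of Definition~\ref{def:mode}, with $\lambda=1$, $\kappa^j$ and $0$, respectively. Different lists are orthogonal for the form $\langle uD,u'D\rangle$. The Gram matrix of the first list is real, because its members are Hermitian and commute with $D$.

Pass to a subsequence along which all Gram matrices converge. In each list, choose a maximal sublist with nonsingular limiting Gram matrix, and orthonormalize it with respect to that matrix. This produces a mode system, whose classical modes come from the first list. Every member of a list is a fixed linear combination of the corresponding $u_\alpha$, up to a remainder $r$ with $\|rD\|_2\to0$. By (ii), also $\|r^*D\|_2\to0$. Thus, for fixed points $z_\theta$ with $z_0=0$,
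\[
 x_\theta=\mu_\theta+x(z_\theta)+r_\theta,\qquad \|r_\theta D\|_2\to0 .
\]

\emph{Step 4: the error.} The operator $e_\theta:=v^{\rm m}_\theta+(v^{\rm s}_\theta-w_\theta)+\sum_{J<j\le J_n}w_{\theta j}$ is triangular, and $\limsup\|e_\theta D\|_2\le2\e$. Put $\tilde A_\theta:=e^{x(z_\theta)}Dp^\perp+C_\theta$, so that $\tilde A_\theta\tilde A_\theta^*=\nu_\theta$. Then
\begin{align*}
 A'_\theta-(I+\mu_\theta)\tilde A_\theta
 ={}&(e_\theta+e_\theta^*)D+x_\theta Dp+r_\theta Dp^\perp-\mu_\theta C_\theta-\mu_\theta x(z_\theta)Dp^\perp\\
 &-(I+\mu_\theta)\bigl(e^{x(z_\theta)}-I-x(z_\theta)\bigr)Dp^\perp .
\end{align*}
By \eqref{eq:tri}, the first term has Hilbert--Schmidt norm at most $4\e+o(1)$. The others tend to zero, since $\|Dp\|_2$, $\|C_\theta\|_2$ and $\|x(z_\theta)D\|_2$ are bounded. The factor $I+\mu_\theta$ is a scalar at each site, so \eqref{eq:normalize} yields $\limsup\bu(\rho'_\theta,\hat\nu_\theta)\le8\e$.

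Finally, assume \eqref{eq:L}. Then $\|B'_\theta\|_2\to0$. From \eqref{eq:columns} and $M_\theta\le\xi^2\rho_0+(M_\theta-\xi^2\rho_0)_+$ we get
\[
 \|v_\theta^{\rm l}D\|_2^2\le\|y_\theta Dq_\theta\|_2^2\le\xi^2\Tr\omega q_\theta+2\Tr(M_\theta-\xi^2\rho_0)_+ .
\]
Here $\Tr\omega q_\theta\le2K/\eta^2$ and $\xi$ is arbitrary, so $\|v_\theta^{\rm l}D\|_2\to0$. We may therefore take $p=0$ and $C_\theta=0$, and absorb $(v_\theta^{\rm l}+v_\theta^{{\rm l}*})D+B'_\theta$ into the error.
\end{proof}

\section{Channels for a normal form}\label{sec:channels}

\subsection{Case 1: no jumps}

Fix a mode system. Let $X(z):=\sum_kx_k(z)$ be the collective observable on $\bigotimes_k\cH_k$. Let $\cK_n$ be the Hilbert--Schmidt space over $\bigotimes_k\cH_k$, and put
\[
 \Omega_n:=\bigotimes_kD_k\in\cK_n,\qquad \gamma^{(n)}_z:=[e^{X(z)}\Omega_n]=\bigotimes_k[e^{x_k(z)}D_k].
\]
The limiting objects live on $\cK:=L^2(\R^\sC)\otimes{\rm HS}(\cF)$, the standard representation space of the Gaussian state (cf.\ \cite{AW}). The algebra $\cM$ acts on $\cK$ by left and by right multiplication, and each action is the commutant of the other.

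Let $\Omega:=\sqrt{\gamma_0}\in\cK$. Let $\hat u_\alpha$ be the $\alpha$th coordinate for $\alpha\in\sC$, and $\hat u_\alpha:=\sqrt{1-\lambda_\alpha}\,a_\alpha^*$ for $\alpha\in\sQ$. These operators are centred, and they satisfy (ii) and (iii) of Definition~\ref{def:mode} exactly, with $\Omega$ in place of $D$. Define $\hat x(z)$ as in \eqref{eq:x}. The Gaussian moment formula gives $[e^{\hat x(z)}\Omega]=\gamma_z$.

Let $\cE$ be a separable auxiliary Hilbert space. For a unit vector $\psi$ in $\cK_n\otimes\cE$ or $\cK\otimes\cE$, let $\langle\psi\rangle$ be the state that it induces on the left multiplications of the first factor.

\begin{lemma}\label{lem:embed}
There are contractions $V_n:\cK\to\cK_n$ with $V_n^*V_n\to I$ strongly and with the following properties, where $\psi_n\rightsquigarrow\psi$ means $\|\psi_n-(V_n\otimes I)\psi\|\to0$.
\begin{itemize}
\item[\rm(a)] $e^{X(z)}\Omega_n\rightsquigarrow e^{\hat x(z)}\Omega$.
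\item[\rm(b)] If $\psi_n\rightsquigarrow\psi$, then $e^{\ii X(z)\otimes Y}\psi_n\rightsquigarrow e^{\ii\hat x(z)\otimes Y}\psi$ for every self-adjoint $Y$ on $\cE$, and $\chi(X(z))\psi_n\rightsquigarrow\chi(\hat x(z))\psi$ for every Gaussian function $\chi$.
\item[\rm(c)] If $\psi_n\rightsquigarrow\psi$ and $\psi'_n\rightsquigarrow\psi'$ are unit vectors, then
\[
 \limsup\|\langle\psi_n\rangle-\langle\psi'_n\rangle\|_1\le\|\langle\psi\rangle-\langle\psi'\rangle\|_1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We first determine the second moments. Put $f_\alpha:=u_\alpha D$. By (ii), $Du_\alpha$ and $u_\alpha^*D$ equal $\sqrt{\lambda_\alpha}f_\alpha$ and $\sqrt{\lambda_\alpha}f_\alpha^*$ up to $o(1)$. Also
\[
 \langle f_\alpha^*,f_{\alpha'}\rangle=\Tr(Du_\alpha)(Du_{\alpha'})=\sqrt{\lambda_\alpha\lambda_{\alpha'}}\,\langle f_\alpha^*,f_{\alpha'}\rangle+o(1).
\]
This tends to zero unless both modes are classical, in which case $f_\alpha^*=f_\alpha+o(1)$. Together with (iii), these relations determine the limits of $\Tr D^2x(z)x(z')$ and $\Tr Dx(z)Dx(z')$. The same calculation applies to $\Omega$ and $\hat x$, and gives the same numbers.

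Call a \emph{word} any vector obtained from $\Omega_n$ by finitely many left and right multiplications by operators $e^{cX(z)}$, with fixed $c\in\C$ and $z$. Each word has a counterpart in $\cK$. The inner product of two words has the form $\prod_k\Tr D_kg_kD_kg'_k$, where $g_k$ and $g'_k$ are products of exponentials.

Expand these exponentials. By (i), the sum over $k$ of the absolute values of the linear terms tends to zero. In a term of degree at least three, pair each $D_k$ with an adjacent factor and bound the other factors in operator norm. These terms add up to $o(1)\sum_\alpha(\|u_\alpha D\|_2^2+\|Du_\alpha\|_2^2)=o(1)$. The quadratic terms are uniformly small and have bounded absolute sum. Hence the product converges to the exponential of the limiting sum of the quadratic terms. By Wick's formula for the Gaussian vector $\Omega$, this is the inner product of the two counterparts.

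The counterparts span a dense subspace of $\cK$. Choose a linearly independent total sequence of them, and apply the Gram--Schmidt process to it and to the corresponding words. Let $V_n$ match the first $j_n$ resulting vectors and vanish on their orthogonal complement, where $j_n$ increases slowly enough. Then $V_n^*V_n\to I$ strongly. By the convergence of inner products, every word converges to its counterpart in the sense of $\rightsquigarrow$. This proves (a).

It also proves that $e^{\ii X(z)}V_n-V_ne^{\ii\hat x(z)}\to0$ strongly, for left and for right multiplication. Statement (b) follows by dominated convergence, on writing $Y$ as a multiplication operator and $\chi$ as a Fourier integral.

For (c), let $a_n$ be left multiplication by a contraction that attains $\|\langle\psi_n\rangle-\langle\psi'_n\rangle\|_1$. Along a subsequence realizing the upper limit, $V_n^*a_nV_n$ converges weakly to a contraction $a$. Since $a_n$ commutes with right multiplication by $e^{\ii X(z)}$, the limit $a$ commutes with right multiplication by every $e^{\ii\hat x(z)}$. These operators generate the right action of $\cM$, so $a$ belongs to the left action. The upper limit equals $\langle\psi\rangle(a)-\langle\psi'\rangle(a)$, which proves (c).
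\end{proof}

\begin{lemma}\label{lem:gauss}
For each $s>0$ there are channels $\Gamma_{n,s}$ and $\Lambda_{n,s}$ such that, for every $z$,
\[
 \lim_{s\to0}\limsup_n\Bigl(\|\Gamma_{n,s}(\gamma^{(n)}_z)-\gamma_z\|_1+\|\Lambda_{n,s}(\gamma_z)-\gamma^{(n)}_z\|_1\Bigr)=0 .
\]
\end{lemma}

\begin{proof}
For two oscillators with canonical pairs $(\mathsf q,\mathsf p)$ and $(\mathsf q',\mathsf p')$, the swap is the parity of the second oscillator followed by
\[
 e^{-\ii\mathsf q\otimes\mathsf p'}\,e^{\ii\mathsf p\otimes\mathsf q'}\,e^{-\ii\mathsf q\otimes\mathsf p'} .
\]
Indeed, on positions these four maps act as $(a,b)\mapsto(a,-b)\mapsto(a,a-b)\mapsto(b,a-b)\mapsto(b,a)$. The canonical observables of a quantum mode have the form $\hat x(z)$. Replace them by the corresponding $X(z)$ and multiply over $\alpha\in\sQ$. This defines a unitary $U_n$ on $(\bigotimes_k\cH_k)\otimes\cF$. All products over modes are taken in a fixed order.

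Let $X_\alpha:=\sum_ku_{k\alpha}$ for $\alpha\in\sC$, and let $\chi_s$ be the square root of the density of $N(0,s^2)$. We take for $\cE$ a second copy of $\cK$, in which the auxiliary states are purified.

\emph{The channel $\Gamma_{n,s}$.} Prepare $\cF$ in the quantum part of $\gamma_0$. For each $\alpha\in\sC$, prepare a pointer with wave function $\chi_s$ and momentum $\mathsf p'_\alpha$. Apply
\begin{equation}\label{eq:W}
 W_n:=\Bigl(\prod_{\alpha\in\sC}e^{-\ii X_\alpha\otimes\mathsf p'_\alpha}\Bigr)U_n,
\end{equation}
measure the positions of the pointers, and discard the sites.

By Lemma~\ref{lem:embed}(a) and (b), the vector just before the measurement converges to the result of the same operations on the Gaussian system. Since $V_n^*V_n\to I$ strongly, the auxiliary state converges in trace norm. The limiting output is $\gamma_z$ with each classical variance increased to $1+s^2$, and this tends to $\gamma_z$ as $s\to0$.

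We record one more property. In the limit, the state left on the first factor is $\gamma_{z^{\rm c}}$, where $z^{\rm c}$ is $z$ with its quantum coordinates set to zero. By Lemma~\ref{lem:embed}(c),
\begin{equation}\label{eq:reset}
 \text{the state of the sites after $W_n$ is }\gamma^{(n)}_{z^{\rm c}}+o(1)\text{ in trace norm.}
\end{equation}

\emph{The channel $\Lambda_{n,s}$.} Given the classical input $r\in\R^\sC$, prepare the sites in the state $[\prod_\alpha\chi_s(r_\alpha-X_\alpha)\,\Omega_n]$. Apply $U_n$ to the sites and the quantum input, and discard $\cF$.

For each $r$, the normalized prepared vector converges by Lemma~\ref{lem:embed}(b). Multiply it by the square root of the density of $r$, and regard $r$ as the variable of $L^2(\R^\sC)$ in $\cE$. The resulting purification converges by dominated convergence, and it still converges after $U_n$.

In the limit, the first factor carries the quantum part of $\gamma_z$. Its classical coordinates are independent of that part and are distributed as $r/(1+s^2)$ plus independent noise of variance $s^2/(1+s^2)$. This state tends to $\gamma_z$ as $s\to0$. Lemma~\ref{lem:embed}(a) and (c) finish the proof.
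\end{proof}

\subsection{Case 2: jumps present}

\begin{lemma}\label{lem:normal}
For every normal form, with $\cG=\{\gamma_{z_\theta}\}$,
\[
 \Delta\Bigl(\bigl\{\textstyle\bigotimes_k\hat\nu_{k\theta}\bigr\},\ \cG\otimes\{\Pi(\sigma_\theta)\}\Bigr)\to0
 \quad\text{and}\quad
 \Delta\bigl(\{\Pi(\hat\nu_\theta)\},\ \cG\otimes\{\Pi(\sigma_\theta)\}\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Let $D_k^\circ:=D_kp_k^\perp/\|D_kp_k^\perp\|_2$ and $\omega_k^\circ:=(D^\circ_k)^2$. Both $\|D^\circ-D\|_2^2$ and $\|\omega^\circ-\omega\|_1$ are at most $2\sum_k\pi_k=O(1)$. Since $\|u_\alpha\|\to0$, the same operators form a mode system for $\omega^\circ$. We apply Case 1 to $\omega^\circ$. Write
\begin{equation}\label{eq:mixture}
 \hat\nu_{k\theta}=(1-\Tr\sigma'_{k\theta})\,[e^{x_k(z_\theta)}D_k^\circ]+\sigma'_{k\theta},\qquad \sigma'_{k\theta}:=\sigma_{k\theta}/\Tr\nu_{k\theta}.
\end{equation}
The product state is thus a mixture over a random set $S$ of \emph{jump sites}, at which the second term is chosen. The expected size of $S$ is bounded. The set $S$, together with the systems at its sites, forms the model
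\[
 \mathcal B:=\Bigl\{\bigotimes_k\bigl((1-\Tr\sigma'_{k\theta})\oplus\sigma'_{k\theta}\bigr)\Bigr\}.
\]
Its $k$th factor is within $2(\Tr\sigma'_{k\theta})^2$ of $\Pi(\sigma'_{k\theta})$ in trace norm. These errors add up to $o(1)$, and $\bu(\sigma_\theta,\sigma'_\theta)\to0$ by \eqref{eq:trace}. Hence $\Delta(\mathcal B,\{\Pi(\sigma_\theta)\})\to0$. For the first claim it suffices to compare the product model with $\cG\otimes\mathcal B$.

Starting from $\cG\otimes\mathcal B$, apply $\Lambda_{n,s}$ to $\cG$, and then replace the systems at the sites of $S$ by those supplied by $\mathcal B$. By \eqref{eq:mixture}, the error is at most that of $\Lambda_{n,s}$.

In the other direction, apply the unitary $W_n$ of \eqref{eq:W} and measure the pointers. Only then measure every $p_k$. Keep the auxiliary system, the set of sites with outcome $1$, and the systems at those sites.

To analyse this channel, fix $\theta$ and $N$, and condition on $S=S_n$, where $S_n$ is any sequence of sets with $|S_n|\le N$. Removing these sites leaves a mode system, because $\|u_\alpha\|\to0$. Each coupling in $W_n$ factorizes as
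\[
 e^{\ii X\otimes Y}=e^{\ii X_{\rm out}\otimes Y}e^{\ii X_{\rm in}\otimes Y},
\]
where $X_{\rm in}$ is the sum over $S_n$, so that $\|X_{\rm in}\|\to0$. Suppose that $\psi_n\rightsquigarrow\psi$ for the sites outside $S_n$, and let $\phi_n$ purify the state on $S_n$. Then
\[
 \bigl\|(e^{\ii X_{\rm in}\otimes Y}-I)(\psi_n\otimes\phi_n)\bigr\|\le\bigl\|\min(2,\|X_{\rm in}\|\,|Y|)\,\psi\bigr\|+o(1)\to0 .
\]
By induction over the couplings, $W_n$ acts on our state, up to $o(1)$, as the corresponding unitary for the sites outside $S_n$ and as the identity on $S_n$. The sites in $S_n$ thus give outcome $1$ and keep their states, and the auxiliary system receives the output described in Lemma~\ref{lem:gauss}.

It remains to exclude outcome $1$ at the other sites. By \eqref{eq:reset}, they are asymptotically in the state $\bigotimes_{k\notin S_n}[e^{x_k}D^\circ_k]$ with $x=x(z^{\rm c}_\theta)$. The probability of any outcome $1$ among them is at most $(1+o(1))\|pe^xD^\circ\|_2^2+o(1)$. Now $pD^\circ=0$, and $x$ involves only modes with $\lambda_\alpha=1$. Therefore
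\[
 \|pe^xD^\circ\|_2\le\|xD^\circ-D^\circ x\|_2+\|(e^x-I-x)D^\circ\|_2\to0 .
\]
Since $S_n$ was arbitrary, the conditional error is at most the limiting error of $\Gamma_{n,s}$ plus $o(1)$, uniformly in $|S|\le N$. The event $|S|>N$ has probability $O(1/N)$. Letting $n\to\infty$, then $N\to\infty$ and $s\to0$, proves the first claim.

For the second claim, replace site $k$ by $N=N_n$ sites, each with space $\C\oplus\cH_k$ and data
\[
 (1-1/N)\oplus\omega_k/N,\qquad 0\oplus u_{k\alpha},\qquad 0\oplus p_k,\qquad 0\oplus\sigma_{k\theta}/N .
\]
This is again a normal form. It has the same $\cG$, and its Poisson model is equivalent to $\{\Pi(\sigma_\theta)\}$. Its unnormalized states are $(1-1/N)\oplus\nu_{k\theta}/N$. The $N$ sites that replace $k$ are therefore equivalent to a binomial number of copies of $\hat\nu_{k\theta}$. As $N\to\infty$, this number converges in total variation to a Poisson variable with mean $\Tr\nu_{k\theta}$.

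Choose $N_n$ so large that the new product model is within $1/n$ of $\{\Pi(\nu_\theta)\}$. The first claim, applied to the new normal form, together with \eqref{eq:trace} and \eqref{eq:poissonfid}, gives the second.
\end{proof}

\section{Limit theorems and local asymptotic normality}\label{sec:main}

Let $\cP^{(n)}:=\{\bigotimes_k\Pi(\rho_{k\theta})\}$ be the \emph{Poissonized} model of an array. Given a regular array, combine Lemmas~\ref{lem:round}, \ref{lem:split} and \ref{lem:normal} with \eqref{eq:product} and \eqref{eq:poissonfid}. For $\cP^{(n)}$, the channels of Lemma~\ref{lem:round} are applied to every copy. Along a subsequence we obtain a fixed $\cG$ and intensities $\sigma_\theta$ of bounded trace such that
\begin{equation}\label{eq:master}
 \limsup\Delta\bigl(\mathcal T^{(n)},\,\cG\otimes\{\Pi(\sigma_\theta)\}\bigr)\le16\sqrt{(1-\kappa)K}+16\e
\end{equation}
holds both for $\mathcal T^{(n)}=\cS^{(n)}$ and for $\mathcal T^{(n)}=\cP^{(n)}$. The right-hand side can be made as small as we like.

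\begin{theorem}[Gaussian and Poisson parts]\label{thm:structure}
For all $m$, $K$ and $\e>0$ there are $\delta>0$ and $L<\infty$ with the following property. Let $\cS=\{\bigotimes_k\rho_{k\theta}\}_{\theta\in\Theta}$ be a finite product with $\max_k\beta_{k\theta}\le\delta$ and $\sum_k\beta_{k\theta}^2\le K$ for all $\theta$. Then there are a Gaussian shift model $\cG$ with at most $L$ modes and intensities $\sigma_\theta$ with $\Tr\sigma_\theta\le L$ such that
\[
 \Delta\bigl(\cS,\ \cG\otimes\{\Pi(\sigma_\theta)\}\bigr)\le\e .
\]
Conversely, every model $\cG\otimes\{\Pi(\sigma_\theta)\}$ with finite dimensional intensities is the $\Delta$-limit of the product models of a regular array.
\end{theorem}

\begin{proof}
If the first assertion failed, we could choose for each $n$ a counterexample with $\delta=1/n$ and $L=n$. These form a regular array, and \eqref{eq:master} gives a contradiction for some large $n$.

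For the converse we exhibit a normal form and apply Lemma~\ref{lem:normal}. For each mode $\alpha$, take $n$ qubits with $\omega_k={\rm diag}(1,\lambda_\alpha)/(1+\lambda_\alpha)$ and $p_k=0$. On these qubits put
\[
 u_{k\alpha}=\sqrt{(1+\lambda_\alpha)/n}\;|1\rangle\langle0|\quad(\alpha\in\sQ),\qquad
 u_{k\alpha}={\rm diag}(1,-1)/\sqrt n\quad(\alpha\in\sC),
\]
and put $u_{k\alpha}=0$ elsewhere. Add $n$ sites with $\omega_k=1\oplus0$, $p_k=0\oplus I$ and $\sigma_{k\theta}=0\oplus\sigma_\theta/n$.
\end{proof}

Without the assumption $\max_k\beta_{k\theta}\le\delta$, the theorem still applies once at most $mK/\delta^2$ factors have been set aside. It therefore describes every product model of bounded total information. The next theorem needs no such bound.

\begin{theorem}[Poissonization]\label{thm:poisson}
For all $m$ and $\e>0$ there is $\delta>0$ such that $\max_{k,\theta}\beta_{k\theta}\le\delta$ implies
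\[
 \Delta\Bigl(\bigl\{\textstyle\bigotimes_k\rho_{k\theta}\bigr\},\ \bigl\{\bigotimes_k\Pi(\rho_{k\theta})\bigr\}\Bigr)\le\e .
\]
\end{theorem}

\begin{proof}
It suffices to show that $\Delta(\cS^{(n)},\cP^{(n)})\to0$ whenever $\max_{k,\theta}\beta_{k\theta}\to0$. For regular arrays this follows from \eqref{eq:master}, applied to an arbitrary subsequence.

In general, pass to a subsequence along which each $\bu(\rho_\theta,\rho_{\theta'})$ converges in $[0,\infty]$. Finiteness of the limit is an equivalence relation on $\Theta$. The restriction of the array to a class is regular, with any member as the reference point, so the claim holds on each class.

In either model, the fidelity between parameters in different classes is at most $\exp(-\bu(\rho_\theta,\rho_{\theta'})^2/2)$, which tends to zero. Fidelity is subadditive in each argument. Hence the average state over a class is asymptotically orthogonal to the average over its complement. For each class there is thus a projection whose probability tends to $1$ on the class and to $0$ off it.

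Measure these projections in turn. Each outcome is asymptotically certain, so the class is identified and the state changes by $o(1)$ in trace norm. Then apply the channel for that class. This works in both directions.
\end{proof}

We turn to the question of when no Poisson factor is needed. For positive operators with spectral decompositions $\rho=\sum_ir_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_js_j|f_j\rangle\langle f_j|$ in full orthonormal bases, let
\[
 T(\rho,\sigma):=\sum_{i,j:\ r_i+s_j>0}|\langle e_i|f_j\rangle|^2\,\frac{(r_i-s_j)^2}{r_i+s_j}.
\]
This is the quasi-entropy \cite{Petz} that corresponds to the triangular discrimination. It is additive over direct sums. For an array we put
\[
 \cJ_\theta:=2\bu(\rho_0,\rho_\theta)^2-T(\rho_0,\rho_\theta).
\]

\begin{lemma}\label{lem:defect}
We have
\begin{equation}\label{eq:defect}
 \cJ_\theta=\min_X\bigl(\|\zeta_\theta-X^*A_0\|_2^2+\|\zeta_\theta-XA_\theta\|_2^2\bigr)\ge0,
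\end{equation}
and for every projection $q$,
\begin{equation}\label{eq:test}
 \|\zeta_\theta q\|_2^2\le\sqrt{\cJ_\theta}\,\bigl(\|A_0q\|_2+\|A_\theta q\|_2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Maximizing over the entries $\langle e_i|X|f_j\rangle$ one at a time shows that
\[
 T(\rho_0,\rho_\theta)=\max_X\bigl(2\re\Tr X^*(\rho_\theta-\rho_0)-\|X^*A_0\|_2^2-\|XA_\theta\|_2^2\bigr).
\]
Since $\rho_\theta-\rho_0=A_0\zeta_\theta^*+\zeta_\theta A_\theta^*$, the trace equals $\langle\zeta_\theta,X^*A_0\rangle+\langle XA_\theta,\zeta_\theta\rangle$. Completing the squares and using \eqref{eq:beta} gives \eqref{eq:defect}.

The numbers $\langle A_\theta q,X^*A_0\rangle$ and $\langle A_0q,XA_\theta\rangle$ are complex conjugates. Hence
\[
 \|\zeta_\theta q\|_2^2=\re\langle A_\theta q,\,\zeta_\theta-X^*A_0\rangle-\re\langle A_0q,\,\zeta_\theta-XA_\theta\rangle .
\]
Taking the minimizing $X$ gives \eqref{eq:test}.
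\end{proof}

\begin{theorem}[quantum Lindeberg--Feller theorem]\label{thm:LF}
For a regular array, the following are equivalent.
\begin{itemize}
\item[\rm(a)] There are Gaussian shift models $\cG^{(n)}$ with $\Delta(\cS^{(n)},\cG^{(n)})\to0$.
\item[\rm(b)] Condition \eqref{eq:L} holds.
\item[\rm(c)] $\cJ_\theta\to0$ for all $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (b). By the last assertion of Lemma~\ref{lem:split}, every subsequence has a further subsequence along which \eqref{eq:master} holds with $\sigma_\theta=0$. Thus $\inf_\cG\Delta(\cS^{(n)},\cG)\to0$, which is (a).

Assume (c). With $q$ the projection onto $\ker\rho_0$, inequality \eqref{eq:test} gives $\|B_\theta\|_2^2\le\cJ_\theta$. Now let $q$ be the support projection of $(M_\theta-\xi^2\rho_0)_+$. Then $B_\theta q=0$ and $\xi^2\|A_0q\|_2^2\le\Tr M_\theta q\le K$. Consequently
\[
 \Tr(M_\theta-\xi^2\rho_0)_+\le\Tr M_\theta q=\|\zeta_\theta q\|_2^2\le(1+2/\xi)\sqrt{K\cJ_\theta}\to0 ,
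\]
which proves (b).

Finally, assume (a). We compare the array with one for which (c) is evident. The construction in Theorem~\ref{thm:structure}, applied to $\cG^{(n)}$ with enough qubits, gives a product model $\tilde\cS^{(n)}$ within $1/n$ of $\cG^{(n)}$. Its factors have the form $\tilde\rho_{k\theta}=[e^{x_{k\theta}}\sqrt{\tilde\rho_{k0}}]$, with $x_\theta$ Hermitian and $\|x_\theta\|\le1/n$. For this array $\tilde B_\theta=0$ and $\|\tilde y_\theta\|\to0$. In particular $\max_k\tilde\beta_{k\theta}\to0$. Moreover $\Delta(\cS^{(n)},\tilde\cS^{(n)})\to0$.

Fix $\theta$. The fidelity $F$ and the affinities $F_t(\rho,\sigma)=\Tr\rho^{1-t}\sigma^t$, $0<t<1$, are nondecreasing under channels and uniformly continuous in trace norm (see the Appendix). Their values at the pair $(0,\theta)$ in the two product models therefore differ by $o(1)$. In either model, $-\log F$ is $\frac12+o(1)$ times the sum of the squared Bures distances. It follows that the second array is regular and that
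\begin{equation}\label{eq:sameb}
 \bu(\rho_0,\rho_\theta)^2-\bu(\tilde\rho_0,\tilde\rho_\theta)^2\to0 .
\end{equation}
Taking $X=\tilde y_\theta$ in \eqref{eq:defect} gives $\tilde\cJ_\theta\le\|\tilde y_\theta\|^2\|\tilde\zeta_\theta\|_2^2\to0$. In view of \eqref{eq:sameb}, it remains to show that $T(\rho_0,\rho_\theta)-T(\tilde\rho_0,\tilde\rho_\theta)\to0$.

Let $\mathsf m_n$ be the measure on $[0,1]$ that places the $(i,j)$ term of $T(\rho_0,\rho_\theta)$ at the point $s_j/(r_i+s_j)$. Define $\tilde{\mathsf m}_n$ likewise. The total masses are the two values of $T$, which are bounded by \eqref{eq:defect}. We have
\[
 \sum_k\bigl(1-F_t(\rho_{k0},\rho_{k\theta})\bigr)=\int g_t\,d\mathsf m_n,\qquad
 g_t(u):=\frac{(1-t)(1-u)+tu-(1-u)^{1-t}u^t}{(1-2u)^2},
\]
and $g_t$ extends continuously to $[0,1]$. By \eqref{eq:defect} at a single site, the $k$th summand is $O(\beta_{k\theta}^2)$. So the sum equals $-\log F_t$ of the product states, up to $o(1)$. The same is true of the second array. Hence every weak cluster point $\mathsf m$ of $\mathsf m_n-\tilde{\mathsf m}_n$ satisfies $\int g_t\,d\mathsf m=0$ for $0<t<1$.

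This integral is analytic in the strip $0<\re t<1$, so it vanishes there. Differentiate twice and set $t=\frac12+\ii\tau$. With $\ell(u)=\log(u/(1-u))$, we get
\[
 \int_{(0,1)}e^{\ii\tau\ell(u)}\,\frac{\sqrt{u(1-u)}\,\ell(u)^2}{(1-2u)^2}\,d\mathsf m(u)=0\qquad(\tau\in\R).
\]
The fraction, extended continuously to $u=\frac12$, is bounded and strictly positive on $(0,1)$. By the uniqueness theorem for Fourier transforms, $\mathsf m$ vanishes on $(0,1)$. Since $g_t(0)=1-t$ and $g_t(1)=t$, it also vanishes at the endpoints. Thus the difference of the total masses tends to zero, and (c) follows.
\end{proof}

In the setting of \cite[Theorem 10]{FY17} the criterion simplifies. Differentiability is not needed, and negligibility of the singular part becomes necessary as well as sufficient.

\begin{corollary}[i.i.d.\ models]\label{cor:iid}
Let $\{\rho_\vartheta\}$, with $\vartheta$ in an open subset of $\R^d$, be a model on a fixed finite dimensional space such that $\bu(\rho_{\vartheta_0},\rho_{\vartheta_0+h})=O(\|h\|)$. Let $H\subset\R^d$ be a finite set containing $0$. Then $\{\rho^{\otimes n}_{\vartheta_0+h/\sqrt n}\}_{h\in H}$ satisfies {\rm(a)} of Theorem~\ref{thm:LF} if and only if $n\Tr\rho^\perp_{\vartheta_0+h/\sqrt n}\to0$ for every $h\in H$.
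\end{corollary}

\begin{proof}
The array is regular. At each site, $M_h$ is supported on the support of $\rho_{\vartheta_0}$ and has trace $O(1/n)$. Hence $M_h\le\xi^2\rho_{\vartheta_0}$ for large $n$, and the second half of \eqref{eq:L} holds automatically.
\end{proof}

Three remarks complete this section. First, under the hypotheses of \cite[Theorem 10]{FY17} the Gaussian model can be taken independent of $n$. In that case $y_h=\sum_ih^iL_i/(2\sqrt n)+o(n^{-1/2})$, where the $L_i$ are symmetric logarithmic derivatives. Let $r_a$ and $e_a$ be the eigenvalues and eigenvectors of $\rho_{\vartheta_0}$. As quantum modes take $|e_a\rangle\langle e_b|/\sqrt{nr_b}$ for $r_a<r_b$, with $\lambda=r_a/r_b$. As classical modes take $n^{-1/2}$ times a basis, orthonormal for $\Tr\rho_{\vartheta_0}uu'$, of the centred Hermitian operators on the support that commute with $\rho_{\vartheta_0}$. By \eqref{eq:normalize} and \eqref{eq:product}, $\rho^{\otimes n}_{\vartheta_0+h/\sqrt n}=\gamma^{(n)}_{z(h)}+o(1)$ with $z(h)$ linear in $h$, and Lemma~\ref{lem:gauss} applies.

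Second, Theorems~\ref{thm:structure} and \ref{thm:poisson} remain true for factors on separable Hilbert spaces. Compress each factor to a large finite dimensional subspace, sending the remaining mass to an extra basis vector. This does not increase $\beta_{k\theta}$, and it changes both models arbitrarily little.

Third, both theorems extend to an infinite parameter set that has an $\e$-net of $m+1$ points for the distance $\bu(\rho_\theta,\rho_{\theta'})$. One uses the channels for the net and, in Theorem~\ref{thm:structure}, the approximating state of the nearest net point. By \eqref{eq:product} and \eqref{eq:poissonfid}, the additional error is at most $4\e$.

\section{Example}\label{sec:example}

Let $\cH_k=\C\oplus\C^r$, and let $\tau$ be a faithful state on $\C^r$. Choose positive numbers $a_k$ and $\e_k$, tending to zero uniformly in $k$, with $\sum_ka_k^2=1$ and $\sum_k\e_k\to c\in[0,\infty)$. The parameter $\theta=(h,G)$, where $h\in\C^r$ and $G>0$ is an $r\times r$ matrix, ranges over a finite set containing the reference point $(0,I)$. Put
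\[
 \omega_k:=\begin{pmatrix}1-\e_k&0\\0&\e_k\tau\end{pmatrix},\qquad
 \rho_{k\theta}:=\left[\begin{pmatrix}1&a_kh^*\\a_kh&G\end{pmatrix}\sqrt{\omega_k}\right].
\]
For large $n$ all of these states are faithful, so every singular part vanishes.

Take $p_k=0\oplus I$ and $\sigma_{k\theta}=0\oplus\e_kG\tau G$. Take $r$ quantum modes $u_{k\alpha}=a_k|\alpha\rangle\langle0|$ with $\lambda_\alpha=0$, and let $z_\theta=h$. This is a normal form, and \eqref{eq:normalize} gives $\bu(\rho_{k\theta},\hat\nu_{k\theta})=O(a_k^2+a_k\sqrt{\e_k})$. The squares of these errors add up to $o(1)$. By Lemma~\ref{lem:normal}, the product model converges in Le Cam distance to
\[
 \bigl\{\,|h\rangle\langle h|\otimes\Pi(c\,G\tau G)\,\bigr\},
\]
where $|h\rangle$ is the coherent state of amplitude $h$. The intensities need not commute. The order of the operations in Lemma~\ref{lem:normal} matters here: measuring the $p_k$ at the outset would erase the overall phase of $h$.

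Suppose that $c>0$ and that some $G\ne I$. Then
\[
 \Tr(M_\theta-\xi^2\rho_0)_+\ge\Tr p(M_\theta-\xi^2\rho_0)\to c\bigl(\Tr\tau(G-I)^2-\xi^2\bigr),
\]
which is positive for small $\xi$. By Theorem~\ref{thm:LF}, no sequence of Gaussian shift models approximates this model. So the absence of a singular part does not suffice once the reference states vary with $n$.

Now let $r=1$, $a_k=n^{-1/2}$ and $\e_k=n^{-2}$ for $k\le n$. Then $c=0$ and the limit is a coherent state model. Take $h\ne0$ and $G=g\ne1$. At each site, the square-root likelihood ratio has eigenvalues $1+c'/n+o(1/n)$ and $g+O(1/n)$, for some constant $c'$. Under $\omega_k$ the second has probability $(1+o(1))|h|^2/(n(g-1)^2)$.

Under the reference state, the log-likelihood ratio of the product therefore converges in law to $2c'+2N\log g$, where $N$ is Poisson with mean $|h|^2/(g-1)^2$. It is not asymptotically normal, although the model is asymptotically Gaussian. Thus the classical Lindeberg condition for the spectral distributions of the $R_{k\theta}$ is not a necessary condition. A related effect led to the $L^2$-small modifications of $R$ allowed in \cite{FY20}.

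\section{Concluding remarks}\label{sec:conclusion}

Products of negligible quantum factors with bounded total information produce Gaussian shifts and Poisson models, and nothing else. The Lebesgue decomposition of \cite{FY17} contains exactly what is needed to decide when a Gaussian shift suffices. Since the approximations are realized by channels, any measurement on one model can be simulated on the other, with the stated error in total variation.

Some questions remain. Our proofs use subsequences and give no explicit dependence of $\delta$ and $L$ on $\e$. We do not know whether the error in Theorem~\ref{thm:poisson} is bounded by a power of $\delta$. The intensities in Theorem~\ref{thm:structure} may act on spaces of growing dimension, and we make no claim that they converge along a subsequence. Finally, it would be interesting to find a version of \eqref{eq:L} for dependent systems.

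\appendix
\section*{Appendix: Terms and notations}

A \emph{channel} is a completely positive trace-preserving map between the preduals of the observable algebras. For models $\cS=\{\rho_\theta\}$ and $\cS'=\{\rho'_\theta\}$, the \emph{Le Cam distance} $\Delta(\cS,\cS')$ is the infimum of the numbers $\e$ for which there are channels $\Gamma$ and $\Lambda$ with
\[
 \|\Gamma(\rho_\theta)-\rho'_\theta\|_1\le\e,\qquad \|\Lambda(\rho'_\theta)-\rho_\theta\|_1\le\e\qquad\text{for all }\theta .
\]
It is a pseudometric. Models at distance zero are called equivalent, and $\cS\otimes\cS':=\{\rho_\theta\otimes\rho'_\theta\}$.

For positive trace-class operators, the \emph{fidelity} is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the \emph{Bures distance} is given by $\bu(\rho,\sigma)^2=\Tr\rho+\Tr\sigma-2F(\rho,\sigma)$. The following facts are standard; see, for example, \cite{Watrous}. The fidelity is multiplicative, subadditive in each argument, and nondecreasing under channels. The function $\bu$ is a metric, and $\bu^2$ is jointly convex and additive over direct sums. For states, $\bu^2\le\|\rho-\sigma\|_1\le2\bu$.

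By Uhlmann's theorem, $\bu(AA^*,BB^*)\le\|A-B\|_2$. Hence
\begin{equation}\label{eq:normalize}
 \bu([A],[B])\le2\|A-B\|_2/\|A\|_2 .
\end{equation}
For states $\rho_k$ and $\sigma_k$ with direct sums $\rho$ and $\sigma$, multiplicativity gives
\begin{equation}\label{eq:product}
 F\Bigl(\bigotimes_k\rho_k,\bigotimes_k\sigma_k\Bigr)\le e^{-\bu(\rho,\sigma)^2/2},\qquad
 \Bigl\|\bigotimes_k\rho_k-\bigotimes_k\sigma_k\Bigr\|_1\le2\bu(\rho,\sigma).
\end{equation}
For Poisson states, summation over the number of copies gives \cite{Tsang}
\begin{equation}\label{eq:poissonfid}
 F(\Pi(\rho),\Pi(\sigma))=e^{-\bu(\rho,\sigma)^2/2},\qquad \|\Pi(\rho)-\Pi(\sigma)\|_1\le2\bu(\rho,\sigma).
\end{equation}

Applying a channel $\Phi$ to each copy sends $\Pi(\sigma)$ to $\Pi(\Phi(\sigma))$. In particular, $\{\Pi(\bigoplus_ic_i\sigma_\theta)\}$ is equivalent to $\{\Pi((\sum_ic_i)\sigma_\theta)\}$ for constants $c_i>0$. The models $\{\Pi(\bigoplus_k\sigma_{k\theta})\}$ and $\{\bigotimes_k\Pi(\sigma_{k\theta})\}$ are also equivalent. In one direction we sort the copies by their labels $k$, and in the other we merge them in a uniformly random order.

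For $0<t<1$, the affinity $F_t(\rho,\sigma)=\Tr\rho^{1-t}\sigma^t$ is multiplicative and nondecreasing under channels \cite{Petz}. Ando's inequality \cite{Ando} states that $\|A^t-B^t\|_{1/t}\le\|A-B\|_1^t$ for $A,B\ge0$, where $\|\cdot\|_{1/t}$ is the Schatten norm. With H\"older's inequality it gives, for states,
\[
 |F_t(\rho,\sigma)-F_t(\rho',\sigma')|\le\|\rho-\rho'\|_1^{1-t}+\|\sigma-\sigma'\|_1^t .
\]
The uniform continuity of $F$ follows from $\bu^2\le\|\cdot\|_1$ and the triangle inequality for $\bu$.

\end{document}
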